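\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\emc}{\varepsilon_{\mathrm{mc}}}
\newcommand{\Esp}{E_{\mathrm{sp}}}
\newcommand{\hPi}{\widehat{\Pi}}
\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}

\begin{document}

\title{On Approaching the Quantum Meta-Converse with Shared Entanglement and a Three-Bit Conversation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The auxiliary function $E_0(s,P)$ of a classical-quantum channel is concave for all $s\geq0$, but the random coding bound uses only $s\leq1$, and it falls short of the sphere-packing bound below a critical rate. We close this gap for a sender and a receiver who share unlimited entanglement and exchange three noiseless bits after the transmission: one bit of feedback and a two-bit reply, or two bits of feedback and a one-bit reply. For every finite-dimensional quantum channel and every error probability, the longest message in this model is within ten bits of the Matthews--Wehner meta-converse. Gallager's bound follows for all $s\geq0$ and all block lengths, with prefactor $512^s$. For classical-quantum channels, and for covariant quantum channels with irreducible input representation, the reliability function in this model equals the sphere-packing exponent between the rate where that exponent diverges and the capacity. For some channels, none of the entanglement, the feedback and the reply can be omitted. The proof combines freely independent measurements with an exact decomposition of a Gram operator.
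\end{abstract}

\section{Introduction}\label{sec:intro}

Let $W:x\mapsto W_x$ be a classical-quantum (c-q) channel, which assigns a density matrix to each letter of a finite alphabet $\cX$. For a distribution $P$ on $\cX$ and $s\geq0$, its \emph{auxiliary function} \cite{BH98,Hol00} is
\begin{equation}\label{eq:E0}
E_0(s,P)\triangleq-\log\Tr\Bigg[\bigg(\sum_{x\in\cX}P(x)W_x^{\frac1{1+s}}\bigg)^{1+s}\Bigg].
\end{equation}
For commuting outputs this is Gallager's function \cite{Gal68}. It determines the \emph{sphere-packing exponent}
\begin{equation}\label{eq:sp}
\Esp(R)\triangleq\sup_{s\geq0}\Big\{\max_PE_0(s,P)-sR\Big\},
\end{equation}
and the \emph{random coding exponent}, in which $s$ is restricted to $[0,1]$. We write $R_\infty\triangleq\inf\{R\geq0:\Esp(R)<\infty\}$.

Dalai \cite{Dal13} proved that $\Esp$ bounds the error exponent from above. Renes \cite{Ren25} and Li and Yang \cite{LY25} proved that the random coding exponent is achievable, and Cheng and Liu \cite{CL25} gave a one-shot version that includes entanglement-assisted quantum channels. The two exponents agree above a critical rate, where the optimal $s$ is at most one. Cheng and Hsieh \cite{CH16} showed that $E_0(s,P)$ stays concave beyond $s=1$, and expressed the hope that this would help to characterize the error probability at finite block length. This raises a question: which communication task does the range $s>1$ describe, and can its error probability be pinned down at every block length?

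For classical channels there is an old answer. Lists of size $L$ achieve all $s\leq L$ \cite{Gal68}. The receiver can then feed back his list, and the sender resolves it with a few noiseless bits \cite{Eli88}. This scheme does not carry over to quantum outputs. Dalai, Girardi and Lami \cite{DGL26} found a pure-state channel whose zero-error list codes stay below $R_\infty$ for every list size. Duan, Severini and Winter \cite{DSW16} allowed unlimited quantum feedback and finitely many noiseless bits; they characterized the channels with a positive zero-error rate and bounded that rate from above. Oufkir, Tomamichel and Berta \cite{OTB26} showed that $\Esp$ is achieved at all rates with one noiseless bit and arbitrary non-signalling correlations. Such correlations, however, go beyond what quantum mechanics provides.

The one-shot counterpart of the sphere-packing bound is the \emph{meta-converse} \cite{PPV10}, which Matthews and Wehner \cite{MW14} extended to all quantum channels. It is a semidefinite program, and it is exact for non-signalling codes activated by one noiseless bit \cite{WFT19}. Entanglement-assisted codes approach it if one accepts an additional error $\delta$ and a loss of order $\log(1/\delta)$ bits \cite{AJW19}. When the error is exponentially small, this loss is proportional to the block length.

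In this paper we remove that loss with a conversation of fixed length. The parties share entanglement, and after the transmission they exchange three noiseless bits. Theorem~\ref{theo:main} states that, for every finite-dimensional quantum channel,
\begin{equation}\label{eq:intro}
\emc(M/K)\;\leq\;P_e(M)\;\leq\;\emc(512M).
\end{equation}
Here $P_e(M)$ is the optimal error probability for $M$ messages, $\emc$ is the meta-converse, and $K\in\{2,4\}$ is the number of possible replies. The constants do not depend on the channel, its dimensions or the error probability. The lower bound holds even with unlimited quantum feedback after the transmission. For $n$ uses of a c-q channel we obtain
\begin{equation}\label{eq:introG}
P_e(M)\leq(512M)^s\,e^{-nE_0(s,P)}\qquad\text{for all }s\geq0,
\end{equation}
so this model has no critical rate. If two outputs of the channel are orthogonal, the channel can carry the reply itself. Entanglement and a single bit of feedback then achieve $\Esp(R)$ at every rate $R>R_\infty$. To our knowledge, it was not known even for classical channels that a conversation of bounded length suffices.

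Several ingredients of the proof have precedents. Instruments are specified through Gram matrices as in Ref.~\cite{CJW04}; Refs.~\cite{DSW16,DGL26} use this method to build zero-error list decoders. Exact quantum protocols for resolving a classical list were studied in Ref.~\cite{BBL15}. The encoding by Weyl operators on type classes is taken from Ref.~\cite{HDW08}, and our norm estimate is of the free Khintchine type \cite{HP93,RX06}. What we add is a code whose random choices for different messages are freely independent, and a conversation that makes its code spaces \emph{exactly} orthogonal.

Section~\ref{sec:tools} collects the tools. Section~\ref{sec:main} proves Eq.~\eqref{eq:intro}, Section~\ref{sec:cons} derives its consequences for the auxiliary function, and Section~\ref{sec:conclusion} concludes.

\section{Technical Tools}\label{sec:tools}

All physical systems are finite-dimensional, and logarithms are natural. We write $[M]=\{1,\ldots,M\}$, $\|\cdot\|$ for the operator norm, and $A\preceq B$ if $B-A$ is positive semi-definite. A \emph{test} is an operator $0\preceq T\preceq I$. The block matrix with entries $A_{mm'}$ is denoted by $[A_{mm'}]$.

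We first recall freely independent measurements \cite{VDN92}. Let $p$ be a strictly positive distribution on a finite set $\cZ$. For $m\in[M]$, let $\mathcal L_m$ be a copy of the mean-zero subspace of $L^2(\cZ,p)$, and put
\begin{equation}
\cF\triangleq\mathbb C\oplus\bigoplus_{r\geq1}\;\bigoplus_{m_1\neq m_2,\ldots,m_{r-1}\neq m_r}\mathcal L_{m_1}\otimes\cdots\otimes\mathcal L_{m_r}.
\end{equation}
Let $\Delta_m$ project onto the summands with $m_1=m$. There is a natural identification $\cF=L^2(\cZ,p)\otimes(I-\Delta_m)\cF$, in which the constant function corresponds to $(I-\Delta_m)\cF$ and $\mathcal L_m$ corresponds to $\Delta_m\cF$. Let $q_{z|m}$ multiply the first factor by the indicator of $z$. For each $m$, the operators $\{q_{z|m}\}_z$ form a projective measurement, and
\begin{equation}\label{eq:fock}
\Delta_m\Delta_{m'}=0\quad(m\neq m'),\qquad
(I-\Delta_m)\,q_{z|m}\,(I-\Delta_m)=p(z)(I-\Delta_m).
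\end{equation}
These measurements can be approximated in finite dimension.

\begin{lemm}[Collins \& Male {\cite[Theorem 1.4]{CM14}}]\label{lemm:CM}
For each $D$, let $\{Q_z\}_{z\in\cZ}$ be a projective measurement on $\mathbb C^D$, with $\Tr Q_z/D\to p(z)$ as $D\to\infty$. Put $Q_{z|m}=U_mQ_zU_m^\dagger$, where $U_1,\ldots,U_M$ are independent Haar unitaries. Then, almost surely, every non-commutative polynomial $f$ with matrix coefficients satisfies
\begin{equation}
\limsup_{D\to\infty}\|f(\{Q_{z|m}\})\|\leq\|f(\{q_{z|m}\})\|.
\end{equation}
\end{lemm}

The cited theorem gives convergence of the norms for scalar coefficients. It therefore defines a $*$-homomorphism from the C*-algebra of the $q_{z|m}$ into the bounded sequences of matrices modulo null sequences. A $*$-homomorphism stays contractive after tensoring with a matrix algebra, which gives the form stated above.

\begin{lemm}[Free Measurements]\label{lemm:free}
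Let $\{\Pi_z\}_{z\in\cZ}$ be projectors with $\sum_zp(z)\Pi_z\preceq bI$. Consider finitely many Hermitian $M\times M$ matrices $F$, each with zero diagonal and with $\sum_{m'}|F_{mm'}|^2\leq S$ for all $m$. For every $\delta>0$ there are projective measurements $\{Q_{z|m}\}_z$, $m\in[M]$, on some $\mathbb C^D$ with $\Tr Q_{z|m}\leq(1+\delta)p(z)D$, such that the projectors $\hPi_m\triangleq\sum_zQ_{z|m}\otimes\Pi_z$ satisfy
\begin{equation}\label{eq:free}
\big\|[F_{mm'}\hPi_m\hPi_{m'}]\big\|\leq2\sqrt{bS}+b\sqrt{MS}+\delta
\end{equation}
for each of the matrices $F$.
\end{lemm}

\begin{proof}
By Lemma~\ref{lemm:CM}, it suffices to prove Eq.~\eqref{eq:free} with $\delta=0$ for $\hPi_m=\sum_zq_{z|m}\otimes\Pi_z$. Put $X_m=\Delta_m\hPi_m$ and $Y_m=(I-\Delta_m)\hPi_m$. Eq.~\eqref{eq:fock} gives
\begin{equation}
\|Y_m\|^2=\big\|(I-\Delta_m)\hPi_m(I-\Delta_m)\big\|\leq b,
\end{equation}
and, for $m\neq m'$,
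\begin{equation}
\hPi_m\hPi_{m'}=X_m^\dagger Y_{m'}+Y_m^\dagger X_{m'}+Y_m^\dagger Y_{m'}.
\end{equation}
For any vectors $v_1,\ldots,v_M$, the Cauchy--Schwarz inequality and $\sum_m\Delta_m\preceq I$ yield
\begin{equation}
\sum_m\Big\|\sum_{m'}F_{mm'}X_m^\dagger Y_{m'}v_{m'}\Big\|^2
\leq S\sum_{m,m'}\|\Delta_mY_{m'}v_{m'}\|^2
\leq Sb\sum_{m'}\|v_{m'}\|^2.
\end{equation}
Hence $[F_{mm'}X_m^\dagger Y_{m'}]$ has norm at most $\sqrt{bS}$, and so does its adjoint $[F_{mm'}Y_m^\dagger X_{m'}]$. By the Schur test, $[F_{mm'}Y_m^\dagger Y_{m'}]$ has norm at most $b\max_m\sum_{m'}|F_{mm'}|\leq b\sqrt{MS}$.
\end{proof}

The next lemma supplies the coefficients of the conversation. In it, $J$ is the size of the feedback alphabet and $K$ is the size of the reply alphabet.

\begin{lemm}[Phases]\label{lemm:phase}
Let $M\geq2$ and $(J,K)\in\{(2,4),(4,2)\}$. There are complex numbers $\theta_{mjk}$ of modulus one and Hermitian $M\times M$ matrices $F^{jk}$ with zero diagonal, where $m\in[M]$, $j\in[J]$ and $k\in[K]$, such that
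\begin{itemize}
\item[\textnormal{(a)}] $\frac1J\sum_jF^{jk}_{mm'}=1$ for all $k$ and $m\neq m'$;
\item[\textnormal{(b)}] $\sum_k\overline{\theta_{mjk}}\,\theta_{m'jk}F^{jk}_{mm'}=0$ for all $j$ and $m\neq m'$;
\item[\textnormal{(c)}] $\sum_{m'}|F^{jk}_{mm'}|^2\leq96M$ for all $m,j,k$.
\end{itemize}
\end{lemm}

\begin{proof}
Let $\mathbb T$ be the unit circle. For $\zeta,\zeta'\in\mathbb T^4$ define
\begin{equation}
w_a=\overline{\zeta_a}\,\zeta'_a,\qquad\mu=\frac14\sum_{a=1}^4w_a,\qquad h(\zeta,\zeta')=\frac1{1-|\mu|^2}\in[1,\infty].
\end{equation}
We shall use the identities
\begin{equation}\label{eq:var}
1-|\mu|^2=\frac14\sum_a|w_a-\mu|^2=\frac1{16}\sum_{a<a'}|w_a-w_{a'}|^2.
\end{equation}

We first bound the mean of $h$ when one argument is uniformly distributed. The last sum in Eq.~\eqref{eq:var} is at least $2|w_a-w_4|^2$ for each $a\leq3$, because each of the two remaining indices $e$ contributes $|w_a-w_e|^2+|w_e-w_4|^2\geq\frac12|w_a-w_4|^2$. Write $w_a/w_4=e^{\mathrm i\pi t_a}$, with $t_1,t_2,t_3$ independent and uniform on $[-1,1]$. Then $|w_a-w_4|\geq2|t_a|$, so $h\leq2/t^2$ with $t=\max_a|t_a|$. As $t$ has density $3t^2$ on $[0,1]$,
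\begin{equation}\label{eq:mean}
\mathbb E\,h\leq\int_0^1\frac2{t^2}\,3t^2\,\mathrm dt=6.
\end{equation}

The function $h$ is symmetric and lower semicontinuous. We may thus choose $\zeta_1,\ldots,\zeta_M\in\mathbb T^4$ that minimize $\sum_{m\neq m'}h(\zeta_m,\zeta_{m'})$, and the minimum is finite by Eq.~\eqref{eq:mean}. Moving one point to a random position cannot lower this sum. Therefore
\begin{equation}\label{eq:row}
\sum_{m':\,m'\neq m}h(\zeta_m,\zeta_{m'})\leq6(M-1)\qquad\text{for every }m.
\end{equation}
Now fix $m\neq m'$, and let $w_a,\mu,h$ refer to the pair $(\zeta_m,\zeta_{m'})$.

For $(J,K)=(2,4)$, take $\theta_{m1k}=\zeta_{m,k}$, $\theta_{m2k}=1$ and
\begin{equation}
F^{1k}_{mm'}=2h\,(1-\mu\overline{w_k}),\qquad F^{2k}_{mm'}=2-F^{1k}_{mm'}.
\end{equation}
Item (a) is immediate. Item (b) follows from $\sum_kw_kF^{1k}_{mm'}=0$ and $\sum_kF^{1k}_{mm'}=8$. By Eq.~\eqref{eq:var}, $\sum_k|F^{1k}_{mm'}|^2=16h$ and $\sum_k|F^{2k}_{mm'}|^2=16h-16$.

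For $(J,K)=(4,2)$, take $\theta_{mj1}=1$, $\theta_{mj2}=\zeta_{m,j}$ and
\begin{equation}
F^{j2}_{mm'}=1-h\,(1+\mu)(\overline{w_j}-\overline\mu),\qquad F^{j1}_{mm'}=-w_jF^{j2}_{mm'}.
\end{equation}
Item (b) is immediate. Item (a) follows from $\frac14\sum_jF^{j2}_{mm'}=1$ and $\frac14\sum_jw_jF^{j2}_{mm'}=\mu-(1+\mu)=-1$. By Eq.~\eqref{eq:var}, $\sum_j|F^{jk}_{mm'}|^2=8h(1+\operatorname{Re}\mu)\leq16h$ for both values of $k$.

In both cases $|F^{jk}_{mm'}|^2\leq16h$, so Eq.~\eqref{eq:row} gives (c). Exchanging $m$ and $m'$ conjugates $w_a$ and $\mu$, so the matrices are Hermitian.
\end{proof}

The last two tools are used only in Section~\ref{sec:cons}.

\begin{lemm}[Audenaert \emph{et al.} \cite{ACM07}]\label{lemm:chernoff}
For $A,B\succeq0$ and $0<\alpha<1$, some test $T$ satisfies
\begin{equation}
\Tr[A(I-T)]+\Tr[BT]\leq\Tr[A^\alpha B^{1-\alpha}].
\end{equation}
\end{lemm}

\begin{lemm}[Nagaoka \cite{Nag06}; see also \cite{ANSV08}]\label{lemm:hoeffding}
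Let $\rho,\tau$ be states and $r>0$. If tests $T_n$ satisfy $\limsup_n\frac1n\log\Tr[\tau^{\otimes n}T_n]<-r$, then
\begin{equation}
\limsup_{n\to\infty}-\frac1n\log\Tr[\rho^{\otimes n}(I-T_n)]\leq\sup_{s\geq0}\Big\{-(1+s)\log\Tr\big[\rho^{\frac1{1+s}}\tau^{\frac s{1+s}}\big]-sr\Big\}.
\end{equation}
\end{lemm}

\section{Main Result}\label{sec:main}

Let $\cN$ be a quantum channel from $\sA$ to $\sB$. It may stand for a whole block of channel uses. A c-q channel is the case $\cN(\rho)=\sum_x\langle x|\rho|x\rangle W_x$. In an \emph{$(M,J,K)$ code}, the sender Alice and the receiver Bob share a finite-dimensional entangled state of their choice, independent of the message, and proceed as follows.
\begin{enumerate}
\item Given $m\in[M]$, Alice acts on her share and sends a system $\sA$ through $\cN$. She may keep a quantum memory.
\item Bob applies an instrument to $\sB$ and his share, and feeds back its outcome $j\in[J]$.
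\item Alice measures her memory, in a way that depends on $m$ and $j$, and replies with the outcome $c\in[K]$.
\item Bob measures his systems and outputs an estimate of $m$.
\end{enumerate}
Both $j$ and $c$ are sent without noise. We call steps 2--4 the \emph{conversation}. Let $P_e(M,\cN)$ be the infimum of the average error probability over all such codes; $J$ and $K$ are fixed and omitted from the notation.

For a pure state $\varphi_{\sR\sA}$, write $\omega_{\sR\sB}\triangleq(\mathrm{id}\otimes\cN)(\varphi_{\sR\sA})$. For real $L>0$, the meta-converse \cite{MW14} is
\begin{equation}\label{eq:mc}
\emc(L,\cN)\triangleq\inf\Big\{\Tr[\omega_{\sR\sB}(I-T)]:\ 0\preceq T\preceq I,\ \ \Tr_\sR[(\varphi_\sR\otimes I)T]\preceq I_\sB/L\Big\},
\end{equation}
where the infimum runs over $\varphi_{\sR\sA}$ and $T$. Compressing $T$ to the support of $\varphi_\sR$ changes nothing, so the dimension of $\sR$ need not exceed that of $\sA$. The function $\emc$ is non-decreasing in $L$.

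\begin{theo}\label{theo:main}
Let $(J,K)\in\{(2,4),(4,2)\}$. For every finite-dimensional quantum channel $\cN$ and every $M\geq1$,
\begin{equation}\label{eq:main}
\emc(M/K,\cN)\leq P_e(M,\cN)\leq\emc(512M,\cN).
\end{equation}
The upper bound also holds for the maximal error probability. The lower bound holds for every conversation after the use of $\cN$ in which Alice sends $\log_2K$ bits in total, with any number of rounds and unlimited quantum feedback.
\end{theo}

To express this in bits, put $M^\star(\varepsilon)=\sup\{M:P_e(M,\cN)\leq\varepsilon\}$ and $L^\star(\varepsilon)=\sup\{L:\emc(L,\cN)\leq\varepsilon\}$. After rounding $M$ to an integer, Eq.~\eqref{eq:main} gives
\begin{equation}
\log_2L^\star(\varepsilon)-10\leq\log_2M^\star(\varepsilon)\leq\log_2L^\star(\varepsilon)+\log_2K\qquad(0\leq\varepsilon<1).
\end{equation}

The following lemma is the central step of the proof. It shows that small overlaps between code spaces cause no error at all.

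\begin{lemm}[Exact Decoding]\label{lemm:exact}
Let $\theta_{mjk}$ and $F^{jk}$ be as in Lemma~\ref{lemm:phase}. Let $\hPi_1,\ldots,\hPi_M$ be projectors on Bob's space $\cH$, and suppose that
\begin{equation}
Z^{jk}\triangleq[F^{jk}_{mm'}\hPi_m\hPi_{m'}]\quad\text{satisfies}\quad\|Z^{jk}\|\leq1\quad\text{for all }j,k.
\end{equation}
Then there is a conversation, using one additional maximally entangled state of rank $K$, with the following property. If Alice holds $m$ and Bob holds any state $\rho$ on $\cH$, then Bob outputs $m$ with probability at least $\Tr[\rho\,\hPi_m]$.
\end{lemm}

\begin{proof}
Let $\cH_m$ be the range of $\hPi_m$, and let $\mathbb C^K$ be Bob's half of the additional state. Define
\begin{equation}
\Psi:\Big(\bigoplus_m\cH_m\Big)\otimes\mathbb C^K\to\cH\otimes\mathbb C^K
\end{equation}
by adding the $M$ components. On its domain, consider the operators
\begin{equation}
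G_j\triangleq\sum_{k}(I+Z^{jk})\otimes|k\rangle\langle k|\succeq0,\qquad j\in[J].
\end{equation}
The Gram operator $\Psi^\dagger\Psi$ has blocks $\hPi_m\hPi_{m'}\otimes I$. Hence Lemma~\ref{lemm:phase}(a) gives
\begin{equation}
\Psi^\dagger\Psi=\frac1J\sum_jG_j.
\end{equation}
It follows that $\Psi v\mapsto(J^{-1/2}G_j^{1/2}v)_{j\in[J]}$ is a well-defined isometry on the range of $\Psi$. Denote its components by $N_1,\ldots,N_J$. Bob uses them as the Kraus operators of his instrument and feeds back $j$. On the orthogonal complement of the range of $\Psi$, he records a failure and feeds back $j=1$.

For fixed $m$ and $j$, the vectors
\begin{equation}
u_{mjc}\triangleq\frac1{\sqrt K}\sum_ke^{2\pi\mathrm ick/K}\,\theta_{mjk}|k\rangle,\qquad c\in[K],
\end{equation}
form an orthonormal basis. Alice measures her half in the complex conjugate basis and replies with the outcome $c$.

Suppose that the message is $m$ and that Bob starts with a vector $v\in\cH_m$. Then no failure is recorded. The two parties act on different systems, so Bob's unnormalized state after the outcomes $(j,c)$ is $K^{-1/2}N_j(v\otimes u_{mjc})$. For $m'\neq m$ and $v'\in\cH_{m'}$, Lemma~\ref{lemm:phase}(b) gives
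\begin{equation}
\big\langle N_j(v\otimes u_{mjc}),\,N_j(v'\otimes u_{m'jc})\big\rangle
=\frac{\langle v,v'\rangle}{JK}\sum_k\overline{\theta_{mjk}}\,\theta_{m'jk}F^{jk}_{mm'}=0.
\end{equation}
For each $(j,c)$, the subspaces $N_j(\cH_m\otimes u_{mjc})$, $m\in[M]$, are therefore mutually orthogonal. Bob measures which of them contains his state, and he finds $m$ with certainty.

For a general state $\rho$, the probability of success given $m$ has the form $\Tr[\rho\Lambda_m]$ for some test $\Lambda_m$. We have shown that $\langle v,\Lambda_mv\rangle=1$ for every unit vector $v\in\cH_m$. This forces $\Lambda_mv=v$ on $\cH_m$, and hence $\Lambda_m\succeq\hPi_m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
We begin with the lower bound, which follows the argument of Ref.~\cite{MW14}. Fix a code and a uniform message. Let $\varphi_{\sR\sA}$ purify the global state just before the channel is used. Thus $\sR$ contains a copy of the message and all systems that the two parties keep. Running the conversation and comparing Bob's estimate with the message defines a test $T$ on $\sR\sB$. The error probability is $\Tr[\omega_{\sR\sB}(I-T)]$.

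Now replace the channel output by a fixed state $\sigma_\sB$. If we also replace Alice's reply by uniformly random bits, nothing reaches Bob from Alice, and he succeeds with probability $1/M$. The random bits coincide with the true reply with probability $1/K$. Hence $\Tr[(\varphi_\sR\otimes\sigma_\sB)T]\leq K/M$ for every $\sigma_\sB$, so $(\varphi,T)$ is feasible in Eq.~\eqref{eq:mc} for $L=M/K$. Neither the number of rounds nor the nature of the feedback enters this argument.

For the upper bound we may assume $M\geq2$. Let $(\varphi,T)$ be feasible for $L=512M$, put $\varepsilon=\Tr[\omega_{\sR\sB}(I-T)]$, and fix $0<\delta<0.1$. We construct a code whose maximal error probability is at most $(1+\delta)(\varepsilon+\delta)$.

\emph{Step 1: an ensemble of encodings and projectors.}
Write $|\varphi\rangle=\sum_i\sqrt{\lambda_i}\,|i\rangle|a_i\rangle$ in Schmidt form, with $\sR$ restricted so that all $\lambda_i>0$. The parties share $\nu$ copies of $\varphi$, where $\nu$ is large. For each type $t$ of strings $(i_1,\ldots,i_\nu)$, let $\Theta_t$ project onto the span in $\sR^\nu$ of the strings of that type. Let $\Theta$ be the sum of the $\Theta_t$ over the types with $t(i)\leq\frac{512}{500}\lambda_i$ for all $i$. Define
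\begin{equation}
\rho\triangleq\omega_{\sR_1\sB}\otimes\varphi_\sR^{\otimes(\nu-1)},\qquad T'\triangleq\Theta\,T_{\sR_1\sB}\,\Theta.
\end{equation}
By the law of large numbers, $\Tr[\rho\,\Theta]\to1$ as $\nu\to\infty$. Since $\|\rho-\Theta\rho\Theta\|_1\leq2\sqrt{1-\Tr[\rho\,\Theta]}$, we can fix $\nu$ so that $\Tr[\rho(I-T')]\leq\varepsilon+\delta$.

Let $U=\bigoplus_t\pm U_t$, where $U_t$ is a uniformly random Weyl operator on the range of $\Theta_t$, the signs are uniform, and all choices are independent. The Schmidt coefficients of $\varphi^{\otimes\nu}$ are constant on each type class. Applying $U$ to $\sR^\nu$ is therefore the same as applying its transpose, in the Schmidt basis, to $\sA^\nu$. If Alice does the latter and sends $\sA_1$ through $\cN$, Bob holds $U\rho U^\dagger$.

Averaging over $U$ removes the blocks between different types and depolarizes each diagonal block. A fraction $t(i)$ of the strings of type $t$ begins with $i$. Hence
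\begin{equation}\label{eq:twirl}
\mathbb E\,[UT'U^\dagger]=\sum_{t:\,\Theta_t\preceq\Theta}\Theta_t\otimes\sum_it(i)\langle i|T|i\rangle
\;\preceq\;\frac{512}{500}\,I\otimes\sum_i\lambda_i\langle i|T|i\rangle
\;\preceq\;\frac{I}{500M}.
\end{equation}

By the spectral theorem, $T'$ is a finite convex combination of projectors $\Pi_\ell$. Let $z=(U,\ell)$, with $\ell$ drawn according to these weights independently of $U$, and let $p$ be the distribution of $z$. Put $\rho_z=U\rho U^\dagger$ and $\Pi_z=U\Pi_\ell U^\dagger$. Given $z$, Alice can produce $\rho_z$ on Bob's side with one use of $\cN$, and
\begin{equation}\label{eq:ensemble}
\sum_zp(z)\Pi_z\preceq\frac I{500M},\qquad\sum_zp(z)\Tr[\rho_z(I-\Pi_z)]\leq\varepsilon+\delta.
\end{equation}

\emph{Step 2: the code.}
Apply Lemma~\ref{lemm:free} to the matrices $F^{jk}$ of Lemma~\ref{lemm:phase}, with $b=1/(500M)$ and $S=96M$. We obtain measurements $\{Q_{z|m}\}_z$ on $\mathbb C^D$ and projectors $\hPi_m=\sum_zQ_{z|m}\otimes\Pi_z$ with
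\begin{equation}\label{eq:small}
\big\|[F^{jk}_{mm'}\hPi_m\hPi_{m'}]\big\|\leq2\sqrt{\frac{96}{500}}+\frac{\sqrt{96}}{500}+\delta<0.9+\delta<1.
\end{equation}
The parties also share a maximally entangled state of rank $D$. To send $m$, Alice measures her half with the transposes of $\{Q_{z|m}\}_z$. On obtaining $z$, she uses the encoding $z$ of Step 1. Bob then holds
\begin{equation}
\widehat\rho_m=\frac1D\sum_zQ_{z|m}\otimes\rho_z,
\end{equation}
and Eq.~\eqref{eq:ensemble} gives
\begin{equation}
\Tr[\widehat\rho_m(I-\hPi_m)]=\sum_z\frac{\Tr Q_{z|m}}D\Tr[\rho_z(I-\Pi_z)]\leq(1+\delta)(\varepsilon+\delta).
\end{equation}

\emph{Step 3: the conversation.}
By Eq.~\eqref{eq:small}, Lemma~\ref{lemm:exact} applies. Each message is then decoded with error probability at most $(1+\delta)(\varepsilon+\delta)$. Letting $\delta\to0$ and taking the infimum over $(\varphi,T)$ completes the proof.
\end{proof}

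\section{Consequences for the Auxiliary Function}\label{sec:cons}

Throughout this section $(J,K)$ is $(2,4)$ or $(4,2)$. For a quantum channel, a pure state $\varphi_{\sR\sA}$ and $s\geq0$, define
\begin{equation}
\Gamma_s\triangleq\Tr_\sR\Big[\big(\varphi_\sR^{\frac s{1+s}}\otimes I\big)\,\omega_{\sR\sB}^{\frac1{1+s}}\Big],\qquad E_0(s,\varphi)\triangleq-\log\Tr\big[\Gamma_s^{1+s}\big].
\end{equation}
For a c-q channel and $|\varphi\rangle=\sum_x\sqrt{P(x)}|x\rangle|x\rangle$, this is Eq.~\eqref{eq:E0}.

\begin{coro}[Gallager's Bound for All $s$]\label{coro:gallager}
For every finite-dimensional quantum channel $\cN$, every $\varphi$, all $n,M\geq1$ and all $s\geq0$,
\begin{equation}
P_e(M,\cN^{\otimes n})\leq(512M)^s\,e^{-nE_0(s,\varphi)}.
\end{equation}
In particular, for a c-q channel and $R=\frac1n\log M$, the error probability is at most $\exp\{-n\Esp(R+\frac1n\log512)\}$.
\end{coro}

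\begin{proof}
The case $s=0$ is trivial, and $E_0$ is additive on tensor powers. By Theorem~\ref{theo:main}, it thus suffices to show $\emc(L,\cN)\leq L^s\Tr[\Gamma_s^{1+s}]$ for $s>0$. We follow Ref.~\cite{OTB26}. Put $\alpha=1/(1+s)$. The minimax theorem and Lemma~\ref{lemm:chernoff} give
\begin{align}
\emc(L,\cN)&\leq\sup_{Y\succeq0}\,\min_{0\preceq T\preceq I}\Big\{\Tr[\omega(I-T)]+\Tr[(\varphi_\sR\otimes Y)T]-\frac{\Tr Y}L\Big\}\\
&\leq\sup_{Y\succeq0}\Big\{\Tr[\Gamma_sY^{1-\alpha}]-\frac{\Tr Y}L\Big\}.
\end{align}
Young's inequality yields $\Tr[\Gamma_sY^{1-\alpha}]\leq\alpha L^s\Tr[\Gamma_s^{1+s}]+(1-\alpha)\Tr Y/L$, and the claim follows.
\end{proof}

We call $\cN$ \emph{covariant} if $\cN(U_g\rho U_g^\dagger)=V_g\cN(\rho)V_g^\dagger$ for unitary representations $U,V$ of a compact group, with $U$ irreducible. For such a channel, $\Esp$ and $R_\infty$ are defined as in Section~\ref{sec:intro}, with $E_0(s,\Phi)$ in place of $\max_PE_0(s,P)$. Here $\Phi$ is the maximally entangled state.

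\begin{coro}[Reliability Function]\label{coro:rel}
Let $\cN$ be c-q or covariant. If $R>R_\infty$ and $\Esp(R)>0$, then
\begin{equation}
\lim_{n\to\infty}-\frac1n\log P_e(\lceil e^{nR}\rceil,\cN^{\otimes n})=\Esp(R).
\end{equation}
If $0<R<R_\infty$, the infimum $P_e(\lceil e^{nR}\rceil,\cN^{\otimes n})$ is zero for all large $n$.
\end{coro}

\begin{proof}
The function $\Esp$ is convex, and hence continuous on $(R_\infty,\infty)$. Corollary~\ref{coro:gallager} therefore gives achievability, and it also gives the last assertion. By Theorem~\ref{theo:main} and continuity, it remains to show that, for every $r\in(R_\infty,R)$,
\begin{equation}\label{eq:conv}
\limsup_{n\to\infty}-\frac1n\log\emc(e^{nR}/K,\cN^{\otimes n})\leq\Esp(r).
\end{equation}

Suppose that $\cN$ is c-q. Given a feasible pair $(\varphi,T)$, put $\xi_x=\langle x|\varphi|x\rangle_\sA$, $P(x)=\Tr\xi_x$ and $T_x=\Tr_\sR[(\xi_x\otimes I)T]/P(x)$. This shows that Eq.~\eqref{eq:mc} is the infimum of $\sum_xP(x)\Tr[W_x(I-T_x)]$ over distributions and tests with $\sum_xP(x)T_x\preceq I/L$. Theorem~4.1 of Ref.~\cite{OTB26} states that, for $W^{\otimes n}$ and $L=e^{nr}$, this quantity has exponent $\Esp(r)$. Eq.~\eqref{eq:conv} follows by monotonicity in $L$.

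Suppose that $\cN$ is covariant, and let $(\varphi,T)$ be feasible for $\cN^{\otimes n}$. By irreducibility, there is a finitely supported distribution $\gamma$ on the $n$-fold product group for which $\sum_g\gamma(g)U_g\varphi_{\sA^n}U_g^\dagger$ is maximally mixed. The state $\sum_g\sqrt{\gamma(g)}\,|g\rangle\otimes U_g|\varphi\rangle$ and the test $\sum_g|g\rangle\langle g|\otimes V_gTV_g^\dagger$ are feasible and have the same error. We may thus take $\varphi=\Phi^{\otimes n}$. Feasibility then implies $\Tr[(\Phi_\sR\otimes\sigma)^{\otimes n}T]\leq Ke^{-nR}$ for every state $\sigma$.

Since $r>R_\infty$ and $\Esp(r)>0$, the function $E_0(s,\Phi)-sr$ attains its maximum at some $s^\star>0$. Choose $\sigma$ proportional to $\Gamma_{s^\star}^{1+s^\star}$, and put
\begin{equation}
f(s)=-(1+s)\log\Tr\Big[\omega^{\frac1{1+s}}(\Phi_\sR\otimes\sigma)^{\frac s{1+s}}\Big].
\end{equation}
H\"older's inequality gives $f(s)\geq E_0(s,\Phi)$, with equality at $s^\star$. Both functions are differentiable, because the support of $\Gamma_s$ does not depend on $s$. Hence $f'(s^\star)=r$. Moreover $f$ is concave, being the perspective of the concave function $\alpha\mapsto-\log\Tr[\omega^\alpha(\Phi_\sR\otimes\sigma)^{1-\alpha}]$. It follows that $\sup_s\{f(s)-sr\}=\Esp(r)$, and Lemma~\ref{lemm:hoeffding} gives Eq.~\eqref{eq:conv}.
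\end{proof}

If a c-q channel has two orthogonal outputs, two further channel uses deliver a two-bit reply without error. With $(J,K)=(2,4)$, the exponent $\Esp(R)$ is then achieved at every $R>R_\infty$ using only entanglement and one bit of feedback.

Finally, we show that each of the three resources is needed in general.

\begin{prop}\label{prop:need}
Let $W$ be a c-q channel with no two orthogonal outputs, and let $R>0$. Suppose that the feedback is removed, or the reply is removed, or the entanglement is replaced by shared randomness. Then there is a finite $\kappa$ such that, for all large $n$, every code for $W^{\otimes n}$ with $M=\lceil e^{nR}\rceil$ messages has average error probability at least $e^{-\kappa n}$.
\end{prop}

For example, a channel with two distinct non-orthogonal pure outputs has $R_\infty>0$. At rates below $R_\infty$, its error exponent is infinite with all three resources and finite with any two.

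\begin{proof}
Without a reply, the feedback has no effect. Without entanglement, Alice can sample her reply to every possible $j$ in advance and send all of them, which takes $K^J=16$ symbols. In each case we obtain an entanglement-assisted code with no feedback and with a noiseless forward alphabet of size at most $16$.

Bob's state is then $\rho_m=\sum_{\mathbf x\in\cX^n}\xi_{\mathbf x|m}\otimes W_{\mathbf x}$, where $W_{\mathbf x}=\bigotimes_iW_{x_i}$ and $\xi_{\mathbf x|m}$ is the unnormalized state of his share and the noiseless symbol. Put $\xi_m=\sum_{\mathbf x}\xi_{\mathbf x|m}$. By the guessing argument in the proof of Theorem~\ref{theo:main}, the states $\xi_m$ reveal $m$ with probability at most $16/M$, which is at most $1/2$ for large $n$.

Let $\mathsf F(A,B)=\|\sqrt A\sqrt B\|_1$. Barnum and Knill \cite{BK02} showed that the optimal error for the states $\xi_m$ is at most $\frac1M\sum_{m\neq m'}\mathsf F(\xi_m,\xi_{m'})$. Hence some pair has $\mathsf F(\xi_m,\xi_{m'})\geq1/(2M)$. The fidelity is subadditive in each argument, so $\mathsf F(\xi_{\mathbf x|m},\xi_{\mathbf x'|m'})\geq|\cX|^{-2n}/(2M)$ for some $\mathbf x,\mathbf x'$. It is also monotone in each argument and multiplicative. With $\beta=\min_{x,x'}\mathsf F(W_x,W_{x'})>0$, we get
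\begin{equation}
\mathsf F(\rho_m,\rho_{m'})\geq\frac{\beta^n|\cX|^{-2n}}{2M}.
\end{equation}
By the Fuchs--van de Graaf inequality, the error probabilities of these two messages add up to at least $\frac12\mathsf F(\rho_m,\rho_{m'})^2$. The average error probability is therefore at least $\beta^{2n}|\cX|^{-4n}/(8M^3)$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

With shared entanglement and a three-bit conversation, the meta-converse describes every finite-dimensional quantum channel to within ten bits, at every block length and every error probability. In this model, the auxiliary function of a c-q channel governs the error probability over the whole range $s\geq0$ on which Ref.~\cite{CH16} proved it concave.

Several questions remain. Our codes use a finite amount of entanglement, but we have not bounded it. Our converse does not cover feedback between the channel uses. For general quantum channels, Corollary~\ref{coro:gallager} can be improved by applying it to blocks, because the Petz--R\'enyi channel information is superadditive \cite{CB26}; we have not shown that the resulting regularized exponent is optimal. Finally, the integral in Eq.~\eqref{eq:mean} converges because there are three relative phases, for the same reason that a random walk is transient in three dimensions. This is why our conversation has three bits. We do not know whether one bit in each direction would be enough.

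\end{document}
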